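# Lower bounds and a sharp threshold for finding sparse networks by critical-norm pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble modeling ranks synapses by the smallest weight norm at which a network can do without them. Biswas et al. proposed deleting the lowest-ranked synapses, in one batch or sequentially, and asked whether this can find the sparsest network from less data than $L^1$ minimization. We study this question for a noiseless threshold-linear neuron with $k$ true synapses among $N\to\infty$ Gaussian inputs. It is observed in $C$ responding and $S$ silent conditions, with $C\to\infty$ and $C+S=o(N)$. For weights of equal magnitude, $k=N^{\theta+o(1)}$ with $\theta<1$, and $C\ge(1+\epsilon)k$, batch pruning has a sharp threshold at
$$\sqrt C+\frac{S}{\pi\sqrt N}=\sqrt{2k}\left(\sqrt{\ln k}+\sqrt{\ln (N/k)}\right).$$
For $\theta>0$, it therefore beats $L^1$ minimization precisely when $S$ exceeds about $\pi\sqrt{2Nk\ln k}$. For the same weights and $C+S\le kN^{o(1)}$, sequential pruning needs at least as many responses as batch pruning, to leading order. Without silent conditions it can need exponentially more. It then fails for any weights with $k=o(C)$ whenever $C\le N/(\ln N)^{30}$. This includes a neuron with one synapse, which $L^1$ minimization recovers from about $2\ln N$ responses.

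## I. INTRODUCTION

A neuron typically listens to a small fraction of the cells that could drive it, and experiments typically sample far fewer conditions than there are candidate inputs. Inferring connectivity from activity thus means choosing among many networks that fit the data. The sparsest one is a natural choice, and the usual way to look for it is to minimize the $L^1$ norm of the weights.

Ensemble modeling offers another route. Biswas and Fitzgerald [1] assigned each synapse a critical norm, $W_{\rm cr}$, the smallest weight norm of any solution that lacks the synapse. Biswas et al. [2] showed how to compute it for correlated activity patterns. They suggested building sparse networks by deleting the synapses with the lowest $W_{\rm cr}$, either all at once or one at a time with recomputation. Their exploratory simulations usually needed the sequential rule. They left open how reliable the method is, and whether it can succeed with less data than $L^1$ minimization.

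Both rules have relatives in statistics. In a linear network, the sequential rule is a form of backward elimination, or Optimal Brain Surgeon pruning [3]. The recovery guarantees of [4,5] require linearly independent inputs, and hence at least as many patterns as synapses. Elesedy et al. [6] showed that iterative magnitude pruning follows input-output correlations for nearly orthogonal inputs. Their recovery theorem uses a nullspace condition under which the noiseless minimum-norm solution is already the true one. The linear batch rule is close to screening by the minimum-norm solution [7] or by correlation, for which thresholds like ours at $S=0$ are known [8,9]. We know of no earlier analysis of silent responses in these rules, or of the sequential rule on underdetermined Gaussian data.

Here we determine when the batch rule beats $L^1$ minimization for equal-magnitude weights and Gaussian inputs, and we prove lower bounds for the sequential rule. The main difficulty is that each deletion depends on all earlier ones. Three observations overcome it. First, sequential pruning never reverses the sign of a weight. Second, it sees the synapses that it has spared only through a Gram matrix, so their weights retain a rotational symmetry. Third, the mean squared dual weight of the survivors obeys a differential inequality that does not amplify errors. Together these let us follow all but a vanishing fraction of the deletions.

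We begin in Section II with a three-synapse example, and Section III states the problem and results. Section IV describes the solution space. Section V treats batch pruning, while Sections VI and VII treat sequential pruning in threshold-linear and linear networks. Sections VIII and IX are the Discussion and Methods. Two longer derivations appear in the Appendices.

## II. A SIMPLE ILLUSTRATIVE PROBLEM

Consider a neuron with true weights $(1,0,0)$ that receives the patterns $(b,1,0)$ and $(b,0,1)$, where $b>0$. It responds with rate $b$ to both, so the solutions form the line
$$w=\big(t,\;b(1-t),\;b(1-t)\big).$$
The critical norms are $W_{{\rm cr},1}=\sqrt2\,b$ and $W_{{\rm cr},2}=W_{{\rm cr},3}=1$. Pruning thus deletes the true synapse when $b<1/\sqrt2$. The $L^1$ norm is $|t|+2b|1-t|$, which selects the true weights when $b>1/2$. Between these values, pruning fails where $L^1$ minimization succeeds.

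Now add the pattern $(-1,1,0)$, to which the neuron is silent. It requires $t\ge b/(1+b)$, so $W_{{\rm cr},1}=\infty$ and pruning succeeds for every $b$. The new constraint is slack at $t=1$, so $L^1$ minimization still fails for $b<1/2$. Both effects persist in large networks.

## III. GENERAL PROBLEM

A teacher neuron has a unit weight vector $w^*\in\mathbb R^N$ with support $T$ and $|T|=k$. We call the synapses in $T$ *true* and the other $M=N-k$ *spurious*. The rows of $X$ are $P=C+S$ independent standard Gaussian patterns. Of these, $C$ are conditioned to drive the teacher positively (constrained patterns) and $S$ negatively (silent, or semi-constrained, patterns). We write $h=Xw^*$ and observe $y=\max(h,0)$. A *solution* is any $w$ with $\max(Xw,0)=y$.

Unconditioned Gaussian patterns give $C\approx S\approx P/2$. The case $S=0$ is the linear theory, since negating a pattern and its response leaves a linear equation unchanged.

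Throughout, $N\to\infty$, $C\to\infty$, $P=o(N)$, $k<C$, and $\epsilon>0$ is fixed. We set $L=\ln N$, and "whp" means with probability tending to one. A teacher is *flat* if its nonzero weights are $\pm1/\sqrt k$ and $k=N^{\theta+o(1)}$ for a fixed $\theta\in[0,1)$.

The patterns are almost surely in general position. Any $C$ synapses that include $T$ then support only the solution $w^*$, and fewer than $C$ synapses that omit part of $T$ support none. Hence $w^*$ is the unique sparsest solution.

*Batch pruning* keeps the $C$ synapses with the largest $W_{\rm cr}$. *Sequential pruning* deletes the synapse with the smallest $W_{\rm cr}$, recomputes, and repeats while any value is finite, breaking ties by index. Either rule finds $w^*$ exactly when it deletes no true synapse.

For comparison, the silent constraints are slack at $w^*$, so by convexity they cannot affect whether $w^*$ minimizes the $L^1$ norm. For a flat teacher and any $S$, the threshold for $L^1$ recovery is therefore the classical one (see [10,11] and Methods),
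$$C_{L^1}=2(1-\theta)kL .\tag{1}$$

Let us define
$$a_0=\sqrt C+\frac S{\pi\sqrt N},\qquad a_{\rm cr}=\sqrt{2kL}\,\big(\sqrt\theta+\sqrt{1-\theta}\big).$$

**Result 1.** *Let the teacher be flat and $C\ge(1+\epsilon)k$. Whp, batch pruning succeeds if $a_0\ge(1+\epsilon)a_{\rm cr}$ and fails if $a_0\le(1-\epsilon)a_{\rm cr}$.*

**Result 2.** *Let the teacher be flat, $P\le N^{\theta+o(1)}$, and $\sqrt C\le(1-\epsilon)a_{\rm cr}$. Whp, sequential pruning deletes a true synapse while more than $3P$ synapses remain.*

**Result 3.** *Let $S=0$.*

*(a) For any teacher with $k=o(P)$, sequential pruning fails whp if $P\le N/L^{30}$.*

*(b) For a flat teacher with $\theta>0$, if $P\le kL^2/(\ln L)^4$, then whp sequential pruning deletes a true synapse while more than $3P$ synapses remain.*

For $\theta>0$, Result 1 puts the batch threshold below Eq. (1) precisely when $S$ exceeds $\pi\sqrt{2Nk\ln k}$, to leading order. Once $S\ge(1+\epsilon)\pi\sqrt N a_{\rm cr}$, only $(1+\epsilon)k$ responses are needed. For unconditioned patterns, however, both rules need asymptotically at least $\big(1+\sqrt{\theta/(1-\theta)}\big)^2$ times as much data as $L^1$ minimization.

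## IV. SOLUTION SPACE

### A. Critical norms in dual coordinates

Let $x_j\in\mathbb R^P$ be the $j$th column of $X$, let $u=y/\|y\|$, and let $z_j=x_j\cdot u$. For a set $A$ of synapses, define
$$Q_A(\lambda)=\sum_{j\in A}(x_j\cdot\lambda)^2,\qquad F(A)=\min_{\lambda\in\Lambda}Q_A(\lambda),$$
where $\Lambda$ consists of all $\lambda$ with $\lambda\cdot u=1$ and $\lambda_\mu\le0$ for every silent $\mu$. From now on, $\lambda$ denotes the minimizer (the shortest, if there are several), $\eta=\lambda-u$, and $v_j=x_j\cdot\lambda$.

Every solution supported on $A$ satisfies $\|y\|\le\lambda\cdot Xw\le\sqrt F\,\|w\|$. Conversely, the optimality conditions say that $X_Av_A$ equals $Fu$ on constrained patterns and is nonpositive on silent ones. When $F>0$, the minimum-norm solution is therefore $\|y\|v_A/F$, and
$$W_{{\rm cr},j}^2=\frac{\|y\|^2}{F(A)-\Delta_j},\qquad \Delta_j=F(A)-F(A\setminus j).$$
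Ranking by $W_{\rm cr}$ is thus ranking by the *loss* $\Delta_j$. Optimality also gives
$$Q_A(\lambda')\ge F(A)+Q_A(\lambda'-\lambda)\quad\text{for all }\lambda'\in\Lambda.\tag{2}$$

Let $\rho_j=\sup_{d\perp u}(x_j\cdot d)^2/Q_A(d)$. These are the leverage scores of the columns projected onto $u^\perp$, so $\sum_{j\in A}\rho_j\le P$. We have
$$(1-\rho_j)\Delta_j\le v_j^2\le\Delta_j.\tag{3}$$
The right inequality follows by evaluating $Q_{A\setminus j}$ at $\lambda$. For the left one, put $s^2=Q_A(\lambda'-\lambda)$. By Eq. (2),
$$Q_{A\setminus j}(\lambda')\ge F+s^2-(|v_j|+\sqrt{\rho_j}\,s)^2\ge F-v_j^2/(1-\rho_j).$$

### B. Signs never reverse

The following is a consequence of the sign consistency found in [1]. Let $w$ and $w'$ be the minimum-norm solutions before and after sequential pruning deletes synapse $j$. If $w_pw'_p<0$, an interior point of the segment between them is a solution with zero $p$th weight. Its norm is below $\|w'\|=W_{{\rm cr},j}$, which contradicts the choice of $j$.

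A weight that reaches zero has zero loss, so the solution stays unchanged until that synapse is deleted. Hence no weight ever changes sign.

### C. Rotational symmetry

Suppose that a procedure makes its decisions from values of $F$ and is forbidden to delete a set $K$. It then depends on $X_K$ only through $X_KX_K^\top$ and $y$. Replacing $X_K$ by $X_KO$, for an orthogonal $O$ that preserves $y$, leaves $\lambda$ unchanged and rotates $v_K$. This gives two symmetries.

**(R1)** If $K\supseteq T$, the law of $v_K$ is invariant under rotations fixing $w^*$.

**(R2)** Condition on $h$ and $z$, and let $K$ contain $T$ or be disjoint from it. The law of $X_K^\top\eta$ is invariant under rotations fixing both $w^*_K$ and $z_K$.

In both cases the rotations preserve the distribution of the data. For (R2), this is because $z$ and $G=(I-uu^\top)X$ are independent given $h$.

## V. BATCH PRUNING

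Here $A$ contains all $N$ synapses. Write $v=aw^*+v_\perp$ with $v_\perp\perp w^*$, so that $a=h\cdot\lambda=\|y\|+h\cdot\eta$.

### A. The contribution of silent patterns

Write $XX^\top=N(I+E)$, where $\|E\|=O(\sqrt{P/N})$ whp. Let $\Pi$ be the projection onto the cone $\Lambda-u$. Optimality reads $\eta=\Pi(-E\lambda)$, so
$$\|\eta\|=O(\sqrt{P/N}),\qquad\|\eta-\Pi(-Eu)\|=O(P/N).$$
Replacing $\eta$ by $\Pi(-Eu)$ changes $a$ by $O(P^{3/2}/N)=o(a_0)$.

Write $z=\|y\|w^*+\tilde z$. The vector $\tilde z\perp w^*$ depends only on constrained patterns and has squared norm $(1+o(1))N$. For silent $\mu$,
$$N(Eu)_\mu=\|\tilde z\|\gamma_\mu-|h_\mu|\,\|y\|,$$
where the $\gamma_\mu$ are independent standard Gaussians, independent of $h$. Since $\mathbb E\,|h_\mu|(\gamma_\mu)_+=1/\pi$, whp
$$a=\|y\|+\frac1N\sum_{\mu\text{ silent}}|h_\mu|\big(\|\tilde z\|\gamma_\mu-|h_\mu|\|y\|\big)_++o(a_0)=(1+o(1))a_0 .$$

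### B. Ranking the synapses

We have $\|v\|^2=(1+o(1))N$ and $a^2=o(N)$. By (R1), the direction of $v_\perp$ is uniform in the complement of $w^*$. We may therefore write, with new independent standard Gaussians $\gamma_j$,
$$\operatorname{sign}(w_p^*)\,v_p=(1+o(1))\frac{a_0}{\sqrt k}+(1+o(1))\gamma_p\quad(p\in T),\tag{4}$$
and $v_j=(1+o(1))\gamma_j$ for spurious $j$. All leverages are $O((P+L)/N)$, so Eq. (3) gives $\Delta_j=(1+o(1))v_j^2$ uniformly.

Suppose $a_0\ge(1+\epsilon)a_{\rm cr}$. Since $\min_T\gamma_p\ge-(\sqrt\theta+o(1))\sqrt{2L}$, every true synapse has $|v_p|\ge(\sqrt{1-\theta}+\epsilon/2)\sqrt{2L}$. The expected number of spurious $\gamma_j$ exceeding $(\sqrt{1-\theta}+\epsilon/4)\sqrt{2L}$ in magnitude is $o(k)$. Because $C-k\ge\epsilon k$, all true synapses are kept whp.

Suppose instead that $a_0\le(1-\epsilon)a_{\rm cr}$, and set
$$\beta=\min\big\{a_0/\sqrt{2kL},\,(1-\epsilon)\sqrt\theta\big\}.$$
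Whp, some true synapse has $\gamma_p=-(\beta+o(1))\sqrt{2L}$. For $\theta=0$ any fixed $p$ will do, and for $\theta>0$ the expected number within distance one of $-\beta\sqrt{2L}$ diverges. This synapse has
$$|v_p|\le(1-\epsilon+o(1))\sqrt{2(1-\theta)L}.\tag{5}$$
It is outranked by $N^{\theta+\Omega(1)}$ spurious synapses, whereas $C\le a_0^2=O(kL)$. It is therefore deleted, which proves Result 1.

## VI. SEQUENTIAL PRUNING IN THRESHOLD-LINEAR NETWORKS

### A. Following the deletions

The *protected process* deletes, at each step, the spurious synapse with the smallest loss. It agrees with sequential pruning until the latter first deletes a true synapse. *Stage $n$* is the moment when $n$ spurious synapses remain. We write $F_n$, $\lambda_n$ and $\eta_n$ for the quantities at that stage, and $c_n^2=F_n-F_{n-1}$ for the next loss.

For a standard Gaussian $Z$, let
$$p(t)=\Pr(|Z|>t),\qquad m(t)=\mathbb E\big[Z^2\,\big|\,|Z|>t\big],$$
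and define $q_n$ by $Mp(q_n)=n$. Keeping the $n$ largest correlations $|z_j|$ would give them a mean square near $m(q_n)$. Appendix A proves that the protected process does almost exactly as well, for any teacher and any $S$.

**Tracking estimate.** *Let $0<\delta\le L^{-4}$, and suppose $n_1=\lceil PL^6/\delta^2\rceil=o(N)$. Whp, for all $n_1\le n\le M$,*
$$\Big|\frac{F_n}n-m(q_n)\Big|\le\delta,\qquad\|\eta_n\|^2\le8\delta,\qquad\max_j\rho_j=O(PL/n_1).\tag{6}$$

Let $n_*$ maximize $c_n$ over $n_1<n\le2n_1$. Since $nm(q_n)=\int_0^nq_\nu^2\,d\nu$, Eq. (6) gives
$$c_{n_*}^2\ge\frac{F_{2n_1}-F_{n_1}}{n_1}\ge q_{2n_1}^2-3\delta .$$
By Eq. (3), every spurious survivor at stage $n_*$ thus satisfies
$$|x_j\cdot\lambda_{n_*}|\ge\tau_1:=q_{2n_1}-1/L,\qquad\tau_1^2=(2-o(1))\ln(N/n_1).\tag{7}$$

### B. Losing a true synapse

To prove Result 2, take $\delta=\min\{L^{-4},k/(PL)\}$. Then $n_1=N^{\theta+o(1)}$, so $c_{n_*}^2\ge(2-o(1))(1-\theta)L$.

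At stage $n_*$, write $v_T=aw^*+\xi$ with $\xi\perp w^*$. Since
$$\|v_T-z_T\|^2\le\|X_T\|^2\|\eta_{n_*}\|^2=O(P\delta)=o(k),$$
we have $a=\|y\|+o(\sqrt k)$ and $\|\xi\|=\|\tilde z_T\|+o(\sqrt k)$. The choice of $n_*$ is rotation invariant, so (R1) makes the direction of $\xi$ uniform.

For $\theta>0$, Eq. (4) therefore holds with $\sqrt C$ in place of $a_0$. For $\theta=0$, a fixed coordinate of $\xi$ is bounded in probability. In both cases some true synapse satisfies Eq. (5), so its loss is below $c_{n_*}^2$. Sequential pruning must delete a true synapse at this stage or earlier, which proves Result 2.

## VII. SEQUENTIAL PRUNING IN A LINEAR THEORY

We now prove Result 3(a). The idea is that the spurious survivors correlate so well with $y$ that they can explain it with a smaller Euclidean norm than the teacher does. Take $\delta=L^{-4}$ and $\tau=\sqrt{2\ln(N/P)}$. Because $\ln(N/P)\ge30\ln L$, Eq. (7) gives
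$$\tau^2/\tau_1^2\le 30/16+o(1).\tag{8}$$

### A. Solutions with small $L^1$ norm

We first need a uniform bound of the kind used for minimum-$L^1$ interpolation [12]. Let $D$ be the set of unit vectors with $\tau\|d_{T^c}\|_1\le0.99\sqrt P$. For a standard Gaussian vector $\gamma$ and $d\in D$,
$$\gamma\cdot d\le\|\gamma_T\|+\tau\|d_{T^c}\|_1+\|(|\gamma|-\tau)_+\|.$$
The last term has mean square at most $2Np(\tau)/\tau^2\le2P/\tau^2$. The Gaussian width of $D$ is thus at most $(0.99+o(1))\sqrt P$. By Gordon's theorem (Methods), $\ker X$ misses $D$ whp.

If $w'\perp w^*$ is a solution, then $w^*-w'\in\ker X$. Hence, whp, every such solution obeys
$$\tau\|w'_{T^c}\|_1\ge0.99\sqrt P\,\sqrt{1+\|w'\|^2}.\tag{9}$$

### B. The teacher is never reached

Suppose that sequential pruning never deletes a true synapse. At stage $n_*$ its minimum-norm solution differs from $w^*$, by Eq. (7). We will show that this remains true after every later deletion.

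Let the current minimum-norm solution be $w\ne w^*$. Then $\alpha=w\cdot w^*\le\|w\|<1$. Because all constraints are equalities,
$$w'=\frac{w-\alpha w^*}{1-\alpha}$$
is also a solution on the current synapses, and $w'\perp w^*$.

Signs never reverse, so each nonzero spurious weight of $w'$ has the sign of $x_j\cdot\lambda_{n_*}$. Let $\xi$ be the component of $X_T^\top\lambda_{n_*}$ orthogonal to $w^*$. Equation (7) then gives
$$\|y\|=\lambda_{n_*}\cdot Xw'\ge\tau_1\|w'_{T^c}\|_1-\|\xi\|\,\|w'\|.$$
Here $\|y\|=(1+o(1))\sqrt P$ and $\|\xi\|\le\|\tilde z_T\|+\|X_T\|\sqrt{8\delta}=o(\sqrt P)$. Combining this with Eqs. (8) and (9),
$$(0.99-o(1))\sqrt{1+\|w'\|^2}\le\sqrt{15/8}+o(1),$$
so $\|w'\|<1$.

Since $w'\perp w^*$, some true synapse $p$ has $w'_pw_p^*\le0$. The segment from $w'$ to $w^*$ therefore contains a solution with zero $p$th weight and norm below one. Thus $W_{{\rm cr},p}<1$. The next deletion has a critical norm no larger than this, so the next minimum-norm solution again differs from $w^*$.

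But a run that deletes no true synapse ends at $w^*$. This contradiction proves Result 3(a).

### C. Stopping early

The argument above does not say when the mistake occurs, so one might hope to avoid it by stopping early and finishing with another method. Result 3(b) limits that strategy. When about $4P$ synapses remain, the noise on the true weights has grown by a factor of nearly $\sqrt L$. In the protected process this reverses a true weight, which sequential pruning cannot do. Appendix B gives the proof.

## VIII. DISCUSSION

In the Gaussian teacher model, the answer to the question of Biswas et al. depends on silence. Critical norms respond to constraints that are slack at the true weights, whereas exact $L^1$ recovery does not. With enough silent patterns, batch pruning of a flat teacher therefore removes the logarithmic factor from the required number of responses. The price is high, because the evidence from silent patterns enters only as $S/\sqrt N$. Estimators designed for sign data use such evidence more directly [13], and we make no claim that batch pruning is optimal among algorithms.

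Recomputing the critical norms can be very harmful. For one true synapse in a linear network, batch pruning succeeds with about $2\ln N$ patterns, while sequential pruning still fails with $N/(\ln N)^{30}$. Since $N$ patterns determine the weights outright, this bound is tight up to a power of $\ln N$. We have not tried to optimize that power.

Several questions remain. We have no upper bound for sequential pruning with silent patterns, so we do not know whether Result 2 is sharp. Our proof of Result 3(a) does not extend to that case, because the extrapolated vector $w'$ can violate a silent constraint. All our statements are asymptotic and assume independent inputs and noiseless responses. They also concern data generated by a sparse teacher, whereas the simulations in [2] used random input-output patterns.

## IX. METHODS

### A. Gaussian estimates

**(G1)** For an $r\times s$ standard Gaussian matrix with $r\le s$, all singular values lie within $\sqrt r+t$ of $\sqrt s$, except with probability $2e^{-t^2/2}$ [14]. With union bounds, this gives whp $\|X_T\|^2=O(P)$, $\max_j\|x_j\|^2=O(P+L)$, and $\|X_B\|^2=O(P+|B|L)$ for every set $B$ of spurious synapses. Also $\max_{j\notin T}|z_j|\le2\sqrt L$ whp.

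**(G2)** Whp, simultaneously for all unit $d\in\mathbb R^P$ and $t\ge0$,
$$\big|\#\{j\notin T:|x_j\cdot d|\ge t\}-Mp(t)\big|=O\big(\sqrt{Mp(t)PL}+PL\big).$$
This is the relative Vapnik–Chervonenkis inequality [15, Theorem 5.1] for unions of two halfspaces, whose growth function on $2M$ points is $e^{O(PL)}$. It also holds with a strict inequality inside the count.

**(G3)** If $\xi$ has uniform direction in an $r$-dimensional subspace and $d$ is a unit vector, then $\Pr[(d\cdot\xi)^2>t\|\xi\|^2/r]\le2e^{-t/2}$.

**(G4)** Gordon's theorem [16] implies that a uniformly random subspace of codimension $P\to\infty$ whp misses any fixed closed subset of the unit sphere whose Gaussian width is at most $(1-\epsilon)\sqrt P$.

**(G5)** We have $\sqrt{2/\pi}\le-p'(t)/p(t)\le t+1$. Given $|sZ|>t$, the excess $r=s^2Z^2-t^2$ has density proportional to $(t^2+r)^{-1/2}e^{-r/(2s^2)}$. By monotone likelihood ratios, it increases stochastically with $s$, and at $s=1$ it lies between $\chi_1^2$ and $\chi_2^2$. Consequently,
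$$1\le m(t)-t^2\le2,\qquad m'(t)=-\frac{p'(t)}{p(t)}\big(m(t)-t^2\big).$$

### B. The $L^1$ threshold

The kernel of the constrained patterns is uniformly distributed. Ref. [11] therefore gives recovery whp when $C\ge(1+\epsilon)\big(2k\ln(N/k)+5k/4\big)$.

For the converse, let $C=O(kL)$ and use only the constrained patterns. If a flat $w^*$ minimizes the $L^1$ norm, duality gives a vector $d$ with $d\cdot y=\sqrt k$ and $|x_j\cdot d|\le1$ for all $j$. Thus $\|d\|\ge\sqrt k/\|y\|$. By (G2) with $Mp(t)=CL^2$, some $j$ has $|x_j\cdot d|\ge(1-o(1))\sqrt{2(1-\theta)L}\,\|d\|$. Hence $C\ge(1-o(1))C_{L^1}$.

## APPENDIX A: THE TRACKING ESTIMATE

Set $\zeta=L\sqrt{PL/n_1}\le\delta L^{-3/2}$. All constants below are independent of $n$.

### 1. A guarded process

Let $U_n=\{j\notin T:|z_j|>q_n+1/L\}$. By (G2) and (G5), whp for every $n\ge n_1$ we have $|U_n|\ge n/2$, and at most $n-n/(4L)$ spurious synapses have $|z_j|>q_n+1/(2L)$.

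The *guarded process* deletes, at stage $n$, the spurious synapse outside $U_n$ with the smallest loss. We analyze this process and show that it equals the protected one. Write $I_n$ for its spurious survivors and $Q_n=Q_{T\cup I_n}$. The sets $U_n$ shrink as $n$ decreases, so no member of $U_n$ is eligible for deletion before stage $n$.

Whp, three bounds hold for all $n\ge n_1$:
$$Q_n(d)\ge n\|d\|^2/4\quad\text{for all }d\perp u,\tag{A1}$$
$$Q_n(u)\le n\big(m(q_n)+O(\zeta)\big),\tag{A2}$$
$$\max_{j\in U_n}|x_j\cdot\eta_n|=O\big(\sqrt{L/n}\big)\sqrt{Q_n(\eta_n)}.\tag{A3}$$

Equation (A1) is (G1) applied to $G_{U_n}$, since $U_n$ depends only on $z$. It bounds every leverage by $\rho=O(PL/n_1)$.

For Eq. (A2), use $Q_n(u)\le O(P)+nq_n^2+\sum_{j\notin T}(z_j^2-q_n^2)_+$, and integrate (G2) over $q_n^2\le t^2\le4L$.

For Eq. (A3), split $X_{U_n}^\top\eta_n$ into components along and orthogonal to $z_{U_n}$. The first obeys the bound because $|z_j|\le2\sqrt L$ and $\|z_{U_n}\|^2\ge|U_n|/2$. The latter inequality holds since $U_n$ collects the largest of $M$ values whose mean square is $1+o(1)$. The second component obeys the bound by (R2), (G3), and a union bound over $n$ and $j$.

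The rest of the argument is deterministic on these events and those in Methods. Put $R_n=F_n/n$. We prove by downward induction that
$$R_n\ge m(q_n)-\delta.\tag{A4}$$
At $n=M$ we have $m(q_M)=1$, and Eq. (A4) follows from (G1) and $\|\lambda\|\ge1$. Assume that it holds from stage $M$ down to stage $n$.

### 2. The guard is never used

Equations (2), (A2), and (A4) give $Q_n(\eta_n)\le2\delta n$. By Eq. (A1), $\|\eta_n\|^2\le8\delta$.

At least $n/(4L)$ survivors have $|z_j|\le q_n+1/(2L)$. One of them has $(x_j\cdot\eta_n)^2\le8\delta L=o(L^{-2})$. By Eq. (3), its loss satisfies
$$\sqrt{\Delta_j}\le q_n+\frac1{2L}+o(1/L).$$
In contrast, Eq. (A3) shows that every member of $U_n$ has $\sqrt{\Delta_j}\ge q_n+1/L-o(1/L)$. The guarded and protected processes thus make the same deletion. Moreover, $c_n=O(\sqrt L)$, and every $j\in I_n$ has $|v_j|\ge t:=c_n\sqrt{1-\rho}$.

### 3. The survivors' mean square

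Consider all spurious synapses that currently clear this level, whether deleted or not:
$$J=\{j\notin T:|x_j\cdot\lambda_n|\ge t\}\supseteq I_n .$$
Let $f_j=\min\{(x_j\cdot\lambda_n)^2,\;t^2+4L\}$, and let $\bar f$ be its average over $J$.

Since $|J|\ge n_1$, integrating (G2) shows that $\bar f$ is within $O(\zeta)$ of the corresponding Gaussian conditional mean, with scale $s=\|\lambda_n\|\ge1$. By (G5), replacing $s$ by one can only lower this mean, and the truncation costs at most $2e^{-2L}$. Hence
$$\bar f\ge m(t)-O(\zeta).$$

We next bound $\bar f$ from above. The survivors contribute at most $nR_n$ to the sum. Each deleted synapse has $|z_j|\le q_n+1/L$. If it also has $|x_j\cdot\eta_n|<1/L$, then
$$f_j\le(q_n+2/L)^2\le q_n^2+\tfrac12\le R_n .$$
Because $1/(L\|\eta_n\|)\ge L/3$, (G2) allows only $O(PL)$ exceptions, and each contributes $O(L)$. Thus $\bar f\le R_n+O(\zeta)$.

Finally, $m(c_n)-m(t)=O(\rho L)=O(\zeta)$ by (G5). For an absolute constant $\kappa$, we conclude that
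$$Y_n:=R_n+\kappa\zeta\ge m(c_n).\tag{A5}$$

### 4. Accumulating the errors

Define $\phi$ and $\Psi$ on $[1,\infty)$ by
$$\phi(m(t))=m(t)-t^2,\qquad\Psi(m(t))=-\ln p(t).$$
By (G5), $1\le\phi\le2$ and $\Psi'=1/\phi$. Since $m$ is increasing, $\phi(Y+r)\le\phi(Y)+r$ for $r\ge0$.

The identity $F_{n-1}=F_n-c_n^2$ and Eq. (A5) give
$$Y_{n-1}-Y_n=\frac{R_n-c_n^2}{n-1}\ge\frac{(1-\kappa\zeta)\,\phi(Y_n)}{n-1}.$$
Integrating $\Psi'(Y_n+r)\ge1/(\phi(Y_n)+r)$ yields
$$\Psi(Y_{n-1})-\Psi(Y_n)\ge\ln\Big(1+\frac{1-\kappa\zeta}{n-1}\Big)\ge(1-\kappa\zeta)\ln\frac n{n-1}.$$
Summing over the preceding stages and using $\Psi(Y_M)\ge0$,
$$\Psi(Y_{n-1})\ge(1-\kappa\zeta)\ln\frac M{n-1}\ge\Psi\big(m(q_{n-1})\big)-\kappa\zeta L .$$
Since $\Psi'\ge1/2$, we obtain $R_{n-1}\ge m(q_{n-1})-3\kappa\zeta L$. As $\zeta L=o(\delta)$, this closes the induction. Together with Eq. (A2), it proves Eq. (6).

## APPENDIX B: EARLY LOSS OF A TRUE SYNAPSE

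Here we prove Result 3(b). Let $\ell=\ln L$, and fix $\epsilon$ so that $(1-\epsilon)(\sqrt\theta+\sqrt{1-\theta})>\sqrt\theta$. If $\sqrt P\le(1-\epsilon)a_{\rm cr}$, Result 2 applies. Otherwise, Eq. (4) shows that whp all true weights start with the correct sign. It then suffices to find a reversed true weight in the protected process while more than $3P$ synapses remain.

We use the tracking estimate with $\delta=L^{-4}$. We examine stages $4P$ and $4P-b$, where $b=\lfloor c_0P/\ell\rfloor$ for a small constant $c_0$. The estimates below hold whp.

### 1. The survivors come from a small set

Let $H=\{j\notin T:|z_j|\ge q_{2n_1}-2/\sqrt L\}$. This set depends only on $z$, and $|H|=O(PL^{14})$ by (G2) and (G5).

By Eq. (7), a spurious survivor at stage $n_*$ outside $H$ has $|x_j\cdot\eta_{n_*}|\ge1/\sqrt L$. If there are $s$ of these, (G1) gives $s/L=O(\delta(P+sL))$, so $s=O(P/L^3)$.

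For $b\le r\le4P$, the number of $r$-element sets with so few members outside $H$ is $\exp[O(r\ell+P/L^2)]$. A union bound in (G1) gives $\|G_I\|^2=O(P\ell)$, where $I$ is the set of spurious survivors at either stage. For small enough $c_0$, it also gives a smallest singular value of at least $\sqrt P/2$ for $G_B$, where $B$ contains the $b$ synapses deleted between the stages. Since $\|z_B\|^2=\Omega(bL)$,
$$\|G_Bz_B\|=\Omega\big(P\sqrt L\,\ell^{-1/2}\big).\tag{B1}$$

### 2. True and spurious synapses have comparable noise

At either stage, put
$$\nu=X^\top\eta,\qquad\beta=\frac{\tilde z_T\cdot\nu_T}{\|\tilde z_T\|^2},\qquad r_j=\nu_j-\beta z_j .$$
If a spurious synapse $j$ survives, the process agrees with the one that protects $K=T\cup\{j\}$. Moreover, $r_j=d\cdot\nu_K$ for
$$d=e_j-z_j\tilde z_T/\|\tilde z_T\|^2,$$
where $e_j$ is the $j$th coordinate vector. This $d$ is orthogonal to $w^*$ and $z_K$, and $\|d\|^2\le2$. Applying (R2) and (G3) to the process that protects $K$, we find that given $h$ and $z$,
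$$\Pr\big[j\text{ survives and }r_j^2>t\,(\|\nu_T\|^2+\nu_j^2)/k\big]\le2e^{-t/5}.$$

With $t=10L$, no survivor violates the bound. Since $\beta^2z_j^2=O(L/k)\|\nu_T\|^2$ and $L=o(k)$, this implies $\nu_j^2\le\|\nu_T\|^2$. With $t=100\ell$, Markov's inequality allows at most $P/L^3$ violations in $H$. Using the first bound for these violations and for the survivors outside $H$,
$$v_I=(1+\beta)z_I+r_I,\qquad\|r_I\|^2=O\big(P\ell\,\|\nu_T\|^2/k\big).\tag{B2}$$

### 3. The noise must be large

Write $v_T=\|y\|w^*+\xi$, so that $\xi=\tilde z_T+\nu_T$. Suppose that $\|\xi\|^2\le kL\ell^{-7/2}$ at both stages. Equation (B2) then gives $\|r_I\|^2=O(PL\ell^{-5/2})$.

Summing Eq. (3) over the spurious survivors gives $c_n^2\le F_n/(n-P)$, an averaging step familiar from greedy column selection [17]. Hence $F_n/(n-P)$ never decreases during pruning, and Eq. (6) yields $F_n=\Omega(PL)$ at both stages. It follows that
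$$\|v_I\|^2=F_n-\|y\|^2-\|\xi\|^2=\Omega(PL).$$
Since $\|z_I\|^2=O(PL)$, Eq. (B2) forces $|1+\beta|=\Omega(1)$.

The optimality conditions give $G_Iv_I+G_T\xi=0$. Therefore, at both stages,
$$\|G_Iz_I\|=\frac{\|G_Ir_I+G_T\xi\|}{|1+\beta|}=O\big(P\sqrt L\,\ell^{-3/4}\big).$$
The two vectors $G_Iz_I$ differ by $G_Bz_B$, which contradicts Eq. (B1). So $\|\xi\|^2>kL\ell^{-7/2}$ at one of the stages.

By (R1), the direction of $\xi$ is uniform at each stage. At the stage just identified, some true synapse therefore has
$$\operatorname{sign}(w_p^*)\,\xi_p\le-\sqrt{\ln k}\;\|\xi\|/\sqrt k=-\Omega(L\ell^{-7/4}).$$
Its signal is only $\|y\|/\sqrt k=O(L\ell^{-2})$, so its sign is reversed. By Section IV B, sequential pruning must already have left the protected process by deleting a true synapse. This proves Result 3(b).
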